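# The Price of Angular Expressivity: Sharp Limits of Variance and Width Variation in Tanh Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Varying initialization variances and widths across layers can suppress gradient explosion in random tanh residual networks. We determine how far this can go if the network must still decorrelate its inputs. Take two inputs of equal norm at an acute angle $\theta_0$, and let $\mathbf m$ be the growth of the squared gradient relative to that of the squared activations. In the mean field limit, the output angle satisfies $\tan^2\theta_L\le\mathbf m\tan^2\theta_0$ for every depth and every layerwise choice of widths, weight variances and bias variances. One explicit schedule attains this within a factor $1+\epsilon$ at all depths. Reducing the cosine to $\delta$ therefore has optimal cost $\Theta(\delta^{-2})$, whereas the bound valid for all activations is only logarithmic. We also determine the exponent of the width ratio needed to cancel the explosion.

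For networks without biases, we then remove the mean field assumption. In residual networks the $\delta^{-2}$ law holds up to a factor exponential in the sum of reciprocal widths. In feedforward networks, with the gradient measured at the worst layer, it holds up to an absolute constant for all depths, all variances and all widths of at least 2.

## 1 Introduction

Deep mean field theory predicts how a wide random network transforms lengths, angles and gradients. The paper *Deep Mean Field Theory: Layerwise Variance and Width Variation as Methods to Control Gradient Explosion* (hereafter DMFT) showed that these dynamics can be steered by *variance variation* (VV) and *width variation* (WV). It derived a phase diagram for power-law variance schedules. For tanh resnets it observed a tradeoff: weak variance decay leaves exploding gradients, and strong decay leaves too little expressivity.

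A phase diagram for one family of schedules cannot say whether this tradeoff is necessary. We optimize over all schedules. We measure expressivity by the cosine between the outputs for two inputs of equal norm and positive cosine, and we ask what it costs to bring this cosine down to $\delta$.

- **The exact frontier.** In the mean field limit, the infimum of the normalized gradient explosion over tanh resnets that take the cosine from $e_0$ to at most $\delta<e_0$ is $(\delta^{-2}-1)/(e_0^{-2}-1)$ (Theorems 5.1 and 5.2).
- **The cost of WV.** In the same limit, with DMFT's unit-variance projections, cancelling the unnormalized explosion takes a width ratio $\delta^{-\omega+o(1)}$. The exponent $\omega>4.75$ is given by a two-variable minimization (Theorem 6.1).
- **Finite widths.** Without biases, the exponent 2 persists in finite networks. For resnets we lose a factor exponential in the sum of reciprocal widths, uniformly in the variances (Theorem 6.2). For feedforward networks and the worst layer's gradient, we lose only an absolute constant (Theorem 6.3).

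The last result covers regimes that mean field theory does not describe, such as layers of width 2 or depth far larger than width. All results concern initialization.

## 2 Background

Poole et al. (2016) and Schoenholz et al. (2017) found that homogeneous tanh networks separate nearby inputs in the phase where gradients explode. Yang and Schoenholz (2017) extended the analysis to resnets. Philipp et al. (2017) argued that gradients should be measured relative to the forward scale, and we follow them.

The map $f:e_0\mapsto e_L$ of a wide network is a probability generating function (Daniely et al., 2016; Liang and Tran-Bach, 2020), and $f'(1)=\mathbf m$. Jensen's inequality gives $e_L\ge e_0^{\mathbf m}$, hence $\mathbf m=\Omega(\log(1/\delta))$. This is the best previous lower bound we know for small $\delta$. Its order cannot be improved for general activations. One sine layer has $f(c)=\sinh(qc)/\sinh q\le e^{-q(1-c)}$ and $\mathbf m=q\coth q$. Martens et al. (2021) and Zhang et al. (2022) bound the distance of $f$ from the identity through its derivatives at 1. Those bounds address maps close to the identity.

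In the other direction, Agarwal et al. (2020) prove geometric decay of cosines for a fixed normalized nonlinear activation. For tanh this gives a polynomial upper bound on $\mathbf m$. We prove a polynomial lower bound and identify the optimal exponent and constant. Our optimal schedule keeps tanh nearly linear, a device used by Pennington et al. (2017) and in the kernel shaping of Martens et al. (2021).

At finite width, Hanin (2018) identified the sum of reciprocal widths as the parameter controlling gradient fluctuations in ReLU networks. Roberts et al. (2021) and Hanin (2022) develop expansions in inverse width that cover tanh. Our bounds are nonperturbative and uniform over schedules.

We use three classical facts. The logistic law is a Gaussian scale mixture (Andrews and Mallows, 1974). The error function has an arcsine kernel (Williams, 1997). The maps $Y_m$ below, for $m\ge1$, are the generating functions of a birth process with ternary splitting (see Harris, 1963).

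## 3 Preliminaries

**Notations and Settings.** Throughout, $\phi=\tanh$ and $\xi\sim\mathcal N(0,1)$. A residual block is
$$x_l=Sx_{l-1}+v\,\phi(wx_{l-1}+b)+a\in\mathbb R^{N_l},$$
with hidden width $M_l$. The entries of $w,b,v,a$ are centered Gaussians with variances $\sigma_w^2/N_{l-1}$, $\sigma_b^2$, $\sigma_v^2/M_l$, $\sigma_a^2$. The skip $S$ is either the identity, in which case $\sigma_\pi:=1$, or a centered Gaussian projection with entry variance $\sigma_\pi^2/N_{l-1}$. All entries in all layers are independent.

A *schedule* chooses the depth $L$ and, separately for each layer, the skip type, the widths, and the numbers $\sigma_w,\sigma_v>0$ and $\sigma_a,\sigma_b,\sigma_\pi\ge0$. It is *bias-free* if $\sigma_a=\sigma_b=0$ in every layer. A bias-free *feedforward* network is $x_l=\phi(wx_{l-1})$. Its mean field quantities are those of blocks with $\sigma_\pi=0$ and $\sigma_v=1$.

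**Mean Field Quantities.** Put
$$V(q)=\mathbb E\,\phi(\sqrt q\,\xi)^2,\qquad D(q)=\mathbb E\,\dot\phi(\sqrt q\,\xi)^2,\qquad \Lambda(q)=\big(\mathbb E\,\dot\phi(\sqrt q\,\xi)\big)^2 .$$
Let $f_q(c)=\mathbb E[\phi(h)\phi(h')]/V(q)$, where $h,h'$ are centered Gaussians with variance $q$ and correlation $c$. Its slopes at the endpoints are
$$a(q):=f_q'(0)=q\Lambda(q)/V(q),\qquad \mu(q):=f_q'(1)=qD(q)/V(q).$$
For inputs with $\|x_0\|^2=\|x_0'\|^2=N_0p_0>0$ and $x_0\cdot x_0'=N_0\gamma_0$, the mean field recurrences (cf. DMFT, Theorems C.2 and C.3) are
$$\begin{aligned}
q_l&=\sigma_w^2p_{l-1}+\sigma_b^2, & p_l&=\sigma_\pi^2p_{l-1}+\sigma_v^2V(q_l)+\sigma_a^2,\\
\lambda_l&=\sigma_w^2\gamma_{l-1}+\sigma_b^2, & \gamma_l&=\sigma_\pi^2\gamma_{l-1}+\sigma_v^2V(q_l)f_{q_l}(\lambda_l/q_l)+\sigma_a^2,\\
\zeta_l&=\sigma_\pi^2+\sigma_v^2\sigma_w^2D(q_l), & N_{l-1}\chi_{l-1}&=\zeta_lN_l\chi_l .
\end{aligned}$$
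Here $\chi_l$ is the mean squared gradient per neuron. We take these recurrences as the definition of the mean field limit.

**Definition 3.1.** The *cosine* at layer $l$ is $e_l=\gamma_l/p_l$. The *raw* and *normalized explosions* are
$$\mathbf R=\frac{N_0\chi_0}{N_L\chi_L}=\prod_{l=1}^L\zeta_l,\qquad \mathbf m=\mathbf R\,\frac{p_0}{p_L}.$$
Rescaling the output changes $\mathbf R$ but leaves $\mathbf m$ unchanged.

**Definition 3.2.** In a finite network, let $\theta_l$ be the angle between $x_l$ and $x_l'$. Given $x_l$, choose $u\perp x_l$ with $\|u\|=\|x_l\|$. The *angular gradient* at layer $l$ is
$$G_l=\mathbb E\left\|\frac{\partial\,(x_L/\|x_L\|)}{\partial x_l}\,u\right\|^2,\qquad G_{\max}=\max_{0\le l<L}G_l .$$
By rotation invariance the choice of $u$ does not matter. The quantity $G_0$ is the finite-width counterpart of $\mathbf m$.

## 4 Overview of Results and Techniques

For $c\in(0,1]$ and $m\ge0$, define
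$$Y_m(c)=\frac{c}{\sqrt{c^2+m(1-c^2)}} .$$
If $c=\cos\theta$, this map multiplies $\tan^2\theta$ by $m$. A skip connection acts as $Y_1$ and a bias acts as $Y_0$. At every variance, the tanh kernel is a mixture of the maps $Y_m$. These maps are convex in $m$ and closed under composition, so Jensen's inequality carries a bound through the whole network.

At finite width the activation norms are random, differ between the two inputs, and determine how nonlinear later layers are. We evaluate the mean field prediction for the *remaining* layers at the actual random state. This prediction is convex in the squared norm, and its forward version has logarithmic slope at most 3, whatever the schedule. As a result, each layer costs a factor $1+O(1/\text{width})$.

These factors can accumulate without bound. However, a feedforward layer of width $N$ also adds sampling noise of order $1/N$ to the squared cosine, and later layers must pay to remove it. The losses and the added noise telescope, which gives a bound independent of depth and widths.

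## 5 Variance Variation

**Theorem 5.1.** *In the mean field limit, every schedule and every $e_0\in(0,1)$ satisfy $e_L\ge Y_{\mathbf m}(e_0)$. In particular $e_L>0$ and*
$$\mathbf m\ \ge\ \frac{e_L^{-2}-1}{e_0^{-2}-1}.$$

**Theorem 5.2.** *Fix $p_0,\epsilon>0$. There is an infinite bias-free schedule with identity skips such that, in the mean field limit and for every $e_0\in(0,1)$, we have $e_L\to0$ and*
$$\mathbf m\le(1+\epsilon)\,\frac{e_L^{-2}-1}{e_0^{-2}-1}\qquad\text{at every depth }L.$$
*There is also such a feedforward schedule. For $0<\delta<e_0<1$,*
$$\inf\{\mathbf m:\ e_L\le\delta\}=\frac{\delta^{-2}-1}{e_0^{-2}-1}.$$

The residual schedule is
$$q_l=\eta\,l^{-1/3},\qquad \sigma_w^2=\frac{q_l}{2^{l-1}p_0},\qquad \sigma_v^2=\frac{2^{l-1}p_0}{V(q_l)},\tag{1}$$
where $\eta>0$ is small in terms of $\epsilon$.

**Discussion.** DMFT analyzes fixed schedules with variances proportional to $l^{-\beta_\bullet}$, under the assumption $q_l\to\infty$. Its decorrelating phase is $\beta_a>\beta_v$ (Theorem C.7 there). In that phase, its Theorems C.5 and C.6 leave two cases:

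- $p_L=\Theta(L^{1-\beta_v})$ and $\log\mathbf R=\Theta(L^{(1-\beta_v-\beta_w)/2})$, with $\beta_v+\beta_w<1$;
- $p_L=\Theta(\log L)$ and $\log\mathbf R=\Theta(\sqrt{\log L})$.

Since $\gamma_l$ is nondecreasing there, $e_L\le\delta$ forces $p_L\ge\gamma_0/\delta$. These schedules therefore pay $\mathbf m\ge\exp(\delta^{-\Omega(1)})$, while (1) pays $\Theta(\delta^{-2})$.

Nearly optimal power laws exist just outside DMFT's assumption. The bias-free schedule
$$\sigma_w^2=\frac{q}{p_0\,l},\qquad\sigma_v^2=\frac{p_0}{V(q)}\tag{2}$$
keeps $q_l=q$ and reaches cosine $\delta$ with $\mathbf m=O(\delta^{-2-O(q^2)})$ for small $q$. We verify this with Theorem 5.2.

The theorems also give the cost of conditioning a dataset. For $n$ equal-norm inputs with common pairwise cosine $e_0\in(0,1)$, the output Gram matrix has condition number $1+ne_L/(1-e_L)$. Keeping it bounded requires $\mathbf m=\Omega(n^2)$, and $O(n^2)$ suffices.

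## 6 Width Variation

### 6.1 Mean field limit

Since $\chi_0/\chi_L=\mathbf R\,N_L/N_0$, WV can achieve $\chi_0\le\chi_L$ only if $N_0/N_L\ge\mathbf R$. Conversely, widths proportional to $\prod_{k>l}\zeta_k$ make $\chi_l$ constant. The required width ratio is thus $\mathbf R$. Define
$$\omega=\inf_{q,t>0}\ \frac{\log(1+t\mu(q))}{\log(1+t)-\log(1+ta(q))}.$$

**Theorem 6.1.** *Fix $e_0\in(0,1)$, and consider the mean field limit with $\sigma_\pi=1$ in every layer. Every such schedule with $e_L\le\delta$ has*
$$\mathbf R\ge\big(\min\{e_0,4/\pi^2\}/\delta\big)^\omega .$$
*The infimum of $\mathbf R$ over these schedules is $\delta^{-\omega+o(1)}$ as $\delta\to0$. Moreover $2+\frac{\pi}{\pi-2}\le\omega<\infty$.*

### 6.2 Finite widths

In the mean field limit, widths affect neither $e_L$ nor $\mathbf m$. In finite networks they affect both angles and gradients, so narrow layers might offer a way around Theorem 5.1. The next results limit that possibility. They use true gradients, with no gradient independence assumption. The inputs have equal nonzero norms.

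**Theorem 6.2.** *Consider a bias-free tanh resnet with all widths at least 3, and let $\tau=\sum_{l=1}^L(1/N_l+1/M_l)$. Let $\mathbf m$ be the mean field value for its schedule. Then*
$$G_0\ge e^{-3\tau}\,\mathbf m,\qquad \mathbb E\cos^2\theta_L\ge e^{-24\tau}\,\frac{\cos^2\theta_0}{\mathbf m}.$$
*Hence $G_0\cdot\mathbb E\cos^2\theta_L\ge e^{-27\tau}\cos^2\theta_0$.*

**Theorem 6.3.** *Every bias-free feedforward tanh network with all widths at least 2, of any depth and with any variances, satisfies*
$$G_{\max}\cdot\mathbb E\cos^2\theta_L\ \ge\ \min\Big\{\cos^2\theta_0,\ \frac1{5830}\Big\}.$$

**Theorem 6.4.** *Let $0<\delta<\cos\theta_0<1$ and $\epsilon>0$. There are finite bias-free networks, both feedforward and residual, with $\mathbb E\cos^2\theta_L\le\delta^2$ and $G_{\max}\le(1+\epsilon)\,\delta^{-2}\cot^2\theta_0$.*

When $\cos^2\theta_0\le1/5830$, the constants $\cos^2\theta_0$ and $\cot^2\theta_0$ in the last two theorems differ by less than $0.02\%$. For such inputs, no arrangement of feedforward widths improves appreciably on a wide, nearly linear network.

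## 7 Conclusion

For wide tanh resnets, the tradeoff between angular expressivity and normalized gradient explosion is unavoidable, and its frontier is $\tan^2\theta_L=\mathbf m\tan^2\theta_0$. Choosing the variances well reduces a stretched-exponential cost to a quadratic one. For bias-free feedforward networks, the quadratic cost at the worst layer holds at all widths of at least 2.

**Open Problems.** Our finite-width results exclude biases. For resnets, we do not know whether the factor $e^{-27\tau}$ can be replaced by a constant when $G_0$ is replaced by $G_{\max}$. We also do not know whether Theorem 6.3 holds with $G_0$ in place of $G_{\max}$.

## References

N. Agarwal, P. Awasthi, S. Kale. A deep conditioning treatment of neural networks. arXiv:2002.01523, 2020.

D. Andrews, C. Mallows. Scale mixtures of normal distributions. *J. Royal Statistical Society B*, 36, 1974.

Anonymous (DMFT). Deep mean field theory: Layerwise variance and width variation as methods to control gradient explosion. Manuscript.

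A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. *NeurIPS*, 2016.

B. Hanin. Which neural net architectures give rise to exploding and vanishing gradients? arXiv:1801.03744, 2018.

B. Hanin. Random fully connected neural networks as perturbatively solvable hierarchies. arXiv:2204.01058, 2022.

T. Harris. *The Theory of Branching Processes*. Springer, 1963.

T. Liang, H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. arXiv:2004.04767, 2020.

J. Martens et al. Rapid training of deep neural networks without skip connections or normalization layers using Deep Kernel Shaping. arXiv:2110.01765, 2021.

J. Pennington, S. Schoenholz, S. Ganguli. Resurrecting the sigmoid in deep learning through dynamical isometry. *NeurIPS*, 2017.

G. Philipp, D. Song, J. Carbonell. The exploding gradient problem demystified. arXiv:1712.05577, 2017.

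B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.

D. Roberts, S. Yaida, B. Hanin. *The Principles of Deep Learning Theory*. arXiv:2106.10165, 2021.

S. Schoenholz, J. Gilmer, S. Ganguli, J. Sohl-Dickstein. Deep information propagation. *ICLR*, 2017.

C. Williams. Computing with infinite networks. *Advances in Neural Information Processing Systems 9*, 1997.

G. Yang, S. Schoenholz. Mean field residual networks: On the edge of chaos. *NeurIPS*, 2017.

G. Zhang, A. Botev, J. Martens. Deep learning without shortcuts: Shaping the kernel with tailored rectifiers. *ICLR*, 2022.

# Appendices

## A Main Theorems

### A.1 Mean field limit

**Proof of Theorem 5.1.** Since $Y_m(c)^{-2}-1=m(c^{-2}-1)$, we have $Y_m\circ Y_{m'}=Y_{mm'}$. Also $Y_0=1$, $Y_1(c)=c$, and $Y_m(c)$ is nondecreasing in $c$ and convex in $m$.

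Fix a layer, and put $c=e_{l-1}>0$, $q=q_l$ and $u=\sigma_w^2p_{l-1}/q$. By convexity,
$$\lambda_l/q=uY_1(c)+(1-u)Y_0(c)\ge Y_u(c).$$
Lemma B.1(c) and Jensen's inequality give $f_q\ge Y_{\mu(q)}$. Hence $f_q(\lambda_l/q)\ge Y_{u\mu(q)}(c)$.

The cosine $e_l$ is the average of $Y_1(c)$, $f_q(\lambda_l/q)$ and $Y_0(c)$ with weights $\sigma_\pi^2p_{l-1}/p_l$, $\sigma_v^2V(q)/p_l$ and $\sigma_a^2/p_l$. By convexity again, $e_l\ge Y_m(c)$ with
$$m=\frac{\sigma_\pi^2p_{l-1}+\sigma_v^2V(q)\,u\,\mu(q)}{p_l}=\zeta_l\,\frac{p_{l-1}}{p_l}.$$
Composing over the layers proves the theorem. ∎

**Proof of Theorem 5.2.** Write $f_q(c)=\sum_ka_kc^k$. By Mehler's formula, the $a_k$ are the squared coefficients of $\phi(\sqrt q\,\xi)/\sqrt{V(q)}$ in the orthonormal Hermite basis. They sum to 1 and vanish for even $k$. Taylor's theorem gives
$$\phi(\sqrt q\,\xi)/\sqrt q=\xi-q\xi^3/3+r(\xi),\qquad \mathbb Er^2+\mathbb E\dot r^2=O(q^4).$$
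Only $r$ contributes to degrees $k\ge5$. So, as $q\to0$,
$$a_3=\tfrac23q^2+O(q^3),\qquad \sum_{k\ge5}ka_k\le\frac{q}{V(q)}\,\mathbb E\dot r^2=O(q^4).$$

A bias-free block maps $c$ to $f(c)=(1-s)c+sf_q(c)$, where $s=\sigma_v^2V(q)/p_l$. It multiplies $\mathbf m$ by $f'(1)$. Put $d=s(1-a_1)=\Theta(sq^2)$. Since $c^k\le c^3$ for $k\ge3$, we have $f(c)\le c\,(1-d(1-c^2))$. Therefore
$$f(c)^{-2}-1\ge(1+2d)(c^{-2}-1),\qquad f'(1)=1+2d+s\sum_{k\ge5}(k-3)a_k=1+2d+O(sq^4).\tag{3}$$

Schedule (1) has $p_l=2^lp_0$ and $s=1/2$. For a feedforward network, take $\sigma_w^2=q_l/p_{l-1}$ with the same $q_l$, so that $s=1$. In both cases (3) gives
$$\frac{e_L^{-2}-1}{e_0^{-2}-1}\ \ge\ \prod_{l\le L}(1+2d_l)\ \ge\ \mathbf m\,\exp\Big(-O\Big(\sum_lq_l^4\Big)\Big).$$
Now $\sum q_l^4=O(\eta^4)$ and $\sum q_l^2=\infty$. This proves the bound on $\mathbf m$ and shows that $e_L\to0$.

Stop at the first $L$ with $e_L<\delta$. Then $e_{L-1}\ge\delta$, and the last layer multiplies $\mathbf m$ by $1+O(\eta^2)$. Thus
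$$\mathbf m\le(1+O(\eta^2))\,\frac{\delta^{-2}-1}{e_0^{-2}-1}.\tag{4}$$
Together with Theorem 5.1, this identifies the infimum. ∎

For schedule (2), we have $p_l=(l+1)p_0$ and $s=1/(l+1)$. Hence $\sum d_l=\infty$, and (3) gives $f'(1)\le(1+2d)^{1+O(q^2)}$. The same stopping argument proves the claim made about (2).

**Proof of Theorem 6.1.** Keep $c,q,u$ from the proof of Theorem 5.1, and put $t=\sigma_v^2V(q)/p_{l-1}$ and $a=a(q)$. Then $\zeta_l=1+tu\mu(q)\ge1$. The bias variance $\sigma_a^2$ can only increase $e_l$, and $f_q(z)\ge az$ for $z\ge0$. So
$$e_l\ge\frac{c+ta(1-u+uc)}{1+t}.$$
By Lemma B.1(c), $a\ge2/\pi$, so $e_l\ge2c/\pi$ in all cases. If $c\le2/\pi$, then $a\ge c$ and
$$\frac{e_l}{c}\ge\frac{1+t(1-u)+tua}{1+t}\ge\frac{1+tua}{1+tu}.$$
The definition of $\omega$, applied to $(q,tu)$, then gives $\zeta_l\ge(e_{l-1}/e_l)^\omega$.

Since $\mathbf R\ge1$, we may assume $\delta<4/\pi^2$. Let $k$ be the first index such that $e_k,\dots,e_L\le2/\pi$. Then $e_k\ge\min\{e_0,4/\pi^2\}$ and $\mathbf R\ge(e_k/e_L)^\omega$. This is the lower bound.

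For the upper bound, use bias-free blocks with constant $q$ and $t$. Then $\mathbf R=(1+t\mu(q))^L$, while $e_l\to0$ and $e_l/e_{l-1}\to(1+ta)/(1+t)$. Choose $(q,t)$ arbitrarily close to optimal.

Finally, Lemma B.3(a) gives
$$1+t\mu(q)\ge(1+t)\Big(\frac{1+t}{1+ta}\Big)^2.$$
Concavity gives $1+ta\ge(1+t)^a$, so $\log\frac{1+t}{1+ta}\le(1-\frac2\pi)\log(1+t)$. These two inequalities imply $\omega\ge2+\frac\pi{\pi-2}$. The infimum is finite because $a(q)<1$. ∎

### A.2 Finite widths

All networks in this section are bias-free. For layer $l$ and $p>0$, put $q=\sigma_w^2p$ and $\kappa=\sigma_v^2\sigma_w^2$, and define
$$\alpha_l(p)=\sigma_\pi^2+\kappa\Lambda(q),\qquad \nu_l(p)=\sigma_\pi^2+\kappa V(q)/q,\qquad \zeta_l(p)=\sigma_\pi^2+\kappa D(q).$$
These are the mean field gains of a small inner product, a squared length and a squared gradient. Let $T_l(p)=p\,\nu_l(p)$. Define, backward in $l$,
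$$U_L(p)=Z_L(p)=1/p,\qquad U_{l-1}=\alpha_l\cdot(U_l\circ T_l),\qquad Z_{l-1}=\zeta_l\cdot(Z_l\circ T_l).$$
Set $A_l(p)=pU_l(p)$ and $m_l(p)=pZ_l(p)$, so that $m_0(p_0)=\mathbf m$.

The random state of the two inputs is
$$P_l=\frac{\|x_l\|^2}{N_l},\qquad P_l'=\frac{\|x'_l\|^2}{N_l},\qquad K_l=\frac{x_l\cdot x_l'}{N_l},\qquad \bar P_l=\frac{P_l+P_l'}2.$$
Write $\mathbb E_l$ for expectation over the weights of layer $l$ alone.

**Proof of Theorem 6.2.** The bound on $G_0$ follows from Lemma B.5, because $1-\frac1{N-1}\ge e^{-3/N}$ and $1-\frac1M\ge e^{-3/M}$ for $N,M\ge3$.

Let $\rho=(1+4/N_l)(1+4/M_l)$. By Lemma B.3, $U_l^2$ is convex and nonincreasing. Apply Jensen's inequality under the probability measure with density $K_l^2/\mathbb E_lK_l^2$. Lemma B.4(a) bounds the mean of $\bar P_l$ under this measure, so
$$\mathbb E_l\big[K_l^2U_l(\bar P_l)^2\big]\ \ge\ \mathbb E_l[K_l^2]\;U_l\big(\rho\,T_l(\bar P_{l-1})\big)^2\ \ge\ \rho^{-6}K_{l-1}^2U_{l-1}(\bar P_{l-1})^2 .$$
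The second inequality uses Lemmas B.3(c) and B.4(a). Iterating, and using $P_LP_L'\le\bar P_L^2$, we obtain
$$\mathbb E\cos^2\theta_L\ge\mathbb E[K_L^2/\bar P_L^2]\ge e^{-24\tau}A_0(p_0)^2\cos^2\theta_0 .$$
Lemma B.3(a) gives $A_0(p_0)^2\ge1/\mathbf m$. ∎

**Proof of Theorem 6.3.** We may assume $G_{\max}<\infty$. Put $X_l=K_l^2U_l(P_l)U_l(P_l')$, so that $X_L=\cos^2\theta_L$. Since $U_l$ is log-convex, $U_l(p)U_l(p')$ is jointly convex. The same weighted Jensen argument, now with Lemma B.4(b), gives
$$\mathbb E_lX_l\ge\Big(1+\frac4{N_l}\Big)^{-6}\left[\Big(1-\frac1{N_l}\Big)X_{l-1}+\frac{A_l(T_l(P_{l-1}))\,A_l(T_l(P'_{l-1}))}{N_l}\right].\tag{5}$$

By Lemma B.3(a), $A_l\circ T_l\ge A_{l-1}\ge m_{l-1}^{-1/2}$. The variables $P_{l-1}$ and $P'_{l-1}$ have the same law. So Jensen's inequality, Cauchy–Schwarz and Lemma B.5 show that the last numerator in (5) has expectation at least
$$\mathbb E\big[(m_{l-1}(P_{l-1})\,m_{l-1}(P'_{l-1}))^{-1/2}\big]\ \ge\ \frac1{\mathbb E\,m_{l-1}(P_{l-1})}\ \ge\ \frac1{G_{\max}}\prod_{k=l}^L\Big(1-\frac1{N_k}\Big).$$
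In the same way, $X_0\ge G_{\max}^{-1}\cos^2\theta_0\prod_{k=1}^L(1-1/N_k)$.

Put
$$r_k=(1+4/N_k)^{-6}(1-1/N_k)^2,\qquad Q_l=\prod_{k=l}^Lr_k,\qquad Q_{L+1}=1.$$
Unrolling (5) yields
$$G_{\max}\cdot\mathbb E\cos^2\theta_L\ \ge\ Q_1\cos^2\theta_0+\sum_{l=1}^L\frac{Q_l}{N_l}.\tag{6}$$
The quantity $N_l(1/r_l-1)$ is a power series in $1/N_l$ with nonnegative coefficients. It is therefore largest at $N_l=2$, where it equals $2(4\cdot3^6-1)=5830$. Hence
$$Q_{l+1}-Q_l=Q_l(1/r_l-1)\le5830\,Q_l/N_l .$$
Summing over $l$, the right side of (6) is at least $Q_1\cos^2\theta_0+(1-Q_1)/5830$. Since $0\le Q_1\le1$, the theorem follows. ∎

**Proof of Theorem 6.4.** Fix either schedule used for (4), with $\eta$ so small that $\mathbf m<(1+\epsilon)\delta^{-2}\cot^2\theta_0$. Recall that $e_L<\delta$. Let all widths tend to infinity at this fixed depth.

Let $u_k$ be the image at layer $k$ of the vector $u$ in Definition 3.2, started at layer $l$. Apply the law of large numbers layer by layer to the Gram matrices of $(x_k,x_k')$ and $(x_k,u_k)$. It gives $\cos\theta_L\to e_L$ in probability, and hence $\mathbb E\cos^2\theta_L\to e_L^2$. It also shows that the random variable averaged in $G_l$ converges in probability to $m_l(p_l)$. This limit is at most $\mathbf m$, because every layer has $f'(1)\ge1$.

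It remains to check uniform integrability. The variable in question is at most $(\|u_L\|^2/N_L)/P_L$. The fourth moment of $\|u_L\|^2/N_L$ is bounded uniformly in the widths, by $|\phi|,|\dot\phi|\le1$ and Gaussian moment bounds. By Cauchy–Schwarz, it suffices to bound $\mathbb EP_L^{-4}$.

For identity blocks, $\mathbb E_kP_k^{-4}\le P_{k-1}^{-4}$, because $\|z\|^{-8}$ is superharmonic in dimension at least 10. For feedforward layers,
$$P_k\ge\min\{1,\sigma_w^2P_{k-1}\}\cdot\frac1{N_k}\sum_i\phi(\xi_i)^2,$$
with independent standard Gaussians $\xi_i$ that are independent of the past. The last average has a finite inverse fourth moment when $N_k=9$. Averaging over 9-element subsets and using convexity gives the same bound for all $N_k\ge9$.

Thus $G_l\to m_l(p_l)$, and sufficiently large finite widths suffice. ∎

## B Lemmas

We use Chebyshev's association inequality throughout. Two functions of one real random variable have nonnegative covariance if they are monotone in the same direction, and nonpositive covariance if they are monotone in opposite directions.

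**Lemma B.1.**

*(a) There is a random variable $s>0$ with $\dot\phi(h)=\mathbb Ee^{-sh^2/2}$. The functions $\Lambda,D$ are log-convex and nonincreasing, and $V$ is concave and increasing.*

*(b) If $h,h'$ are centered jointly Gaussian with variances $q,q'$ and covariance $\lambda\ge0$, then*
$$\mathbb E\,\phi(h)\phi(h')\ge\lambda\sqrt{\Lambda(q)\Lambda(q')},\qquad \mathbb E\,\phi(h)^2\phi(h')^2\ge V(q)V(q').$$

*(c) For each $q>0$ there is a random variable $m\ge1$ with mean $\mu(q)$ such that $f_q(c)=\mathbb E\,Y_m(c)$ on $(0,1]$. Also $2/\pi\le a(q)<1$.*

*Proof.* (a) The product formula for $\cosh$ gives
$$\dot\phi(h)=\prod_{k\ge1}\Big(1+\frac{4h^2}{(2k-1)^2\pi^2}\Big)^{-2}.$$
This is the Laplace transform, at $h^2/2$, of a sum $s$ of independent Gamma variables with summable means. Let $s'$ be an independent copy. Then
$$\sqrt{\Lambda(q)}=\mathbb E(1+sq)^{-1/2},\qquad D(q)=\mathbb E(1+(s+s')q)^{-1/2}.$$
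Mixtures of log-convex functions are log-convex. Since $\phi^2=1-\dot\phi$, we have $V=1-\sqrt\Lambda$.

(b) Gaussian integration by parts and (a) give
$$\partial_\lambda\,\mathbb E\,\phi(h)\phi(h')=\mathbb E\,\dot\phi(h)\dot\phi(h')=\mathbb E\big((1+sq)(1+s'q')-ss'\lambda^2\big)^{-1/2}.\tag{7}$$
The right side is at least its value $\sqrt{\Lambda(q)\Lambda(q')}$ at $\lambda=0$. Integrating from 0 proves the first claim. The same bound says that $\dot\phi(h)$ and $\dot\phi(h')$ have nonnegative covariance. Since $\phi^2=1-\dot\phi$, this is the second claim.

(c) Take $q'=q$, and put $F=(1+sq)(1+s'q)$ and $\rho=q\sqrt{ss'/F}\in(0,1)$. Integrating (7),
$$V(q)f_q(c)=q\,\mathbb E\Big[F^{-1/2}\int_0^1\frac{c\,dt}{\sqrt{1-\rho^2t^2c^2}}\Big].$$
For $0\le b<1$ we have $c/\sqrt{1-bc^2}=(1-b)^{-1/2}\,Y_{1/(1-b)}(c)$. So $f_q$ is a positive mixture of the $Y_m$ with $m\ge1$. Setting $c=1$ shows that the total mass is 1.

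For $m\ge1$, $Y_m$ is convex in $c$ and $Y_m'(1)=m$. Monotone convergence of the difference quotients at 1 gives $\mathbb Em=f_q'(1)$.

Finally, $V(q)=q\,\mathbb E[F^{-1/2}\arcsin(\rho)/\rho]$ and $\Lambda(q)=\mathbb EF^{-1/2}$. The bounds on $a(q)$ follow from $1<\arcsin(\rho)/\rho\le\pi/2$. ∎

Call an even function $\psi\ge0$ *tame* if $\psi(z)$ is nondecreasing and $\psi(z)/z^2$ is nonincreasing in $|z|$. Every nonnegative, nondecreasing, concave function of $z^2$ is tame. In particular $\phi(\sqrt q\,z)^2$ is tame, by Lemma B.1(a). Say that an even function $\varrho\ge0$ has *order $2k$* if $\varrho(z)/z^{2k}$ is nonincreasing in $|z|$.

**Lemma B.2.** *If $\psi$ is bounded and tame, and $\varrho$ is Gaussian-integrable and has order $2k$, then*
$$\mathbb E[\varrho(\xi)\psi(\xi)]\le(2k+1)\,\mathbb E\varrho(\xi)\,\mathbb E\psi(\xi).$$

*Proof.* Apply association to $\varrho/\xi^{2k}$ and $\psi$, under the Gaussian measure weighted by $\xi^{2k}$. This gives $\mathbb E[\varrho\psi]\le\mathbb E\varrho\cdot\mathbb E[\xi^{2k}\psi]/\mathbb E\xi^{2k}$. Next apply it to $\xi^{2k}$ and $\psi/\xi^2$, under the weight $\xi^2$. This gives $\mathbb E[\xi^{2k}\psi]\le\mathbb E\xi^{2k+2}\,\mathbb E\psi$. The ratio of the two Gaussian moments is $2k+1$. ∎

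**Lemma B.3.** *For every bias-free schedule, the functions of Appendix A.2 satisfy the following.*

*(a) $\alpha_l\le\nu_l$ and $\alpha_l^2\zeta_l\ge\nu_l^3$. Consequently $A_{l-1}\le A_l\circ T_l$ and $A_l^2m_l\ge1$.*

*(b) $U_l$ and $Z_l$ are log-convex and nonincreasing.*

*(c) $U_l(\rho p)\ge\rho^{-3}U_l(p)$ for all $\rho\ge1$.*

*Proof.* (a) The first inequality follows from $a(q)\le1$. For the second, apply Theorem 5.1, whose proof uses only Lemma B.1, to one block and let $e_0\to0$. Then $e_1/e_0\to\alpha/\nu$ and $\mathbf m=\zeta/\nu$. The consequences follow from $A_L=m_L=1$ and
$$A_{l-1}=(\alpha_l/\nu_l)\,(A_l\circ T_l),\qquad m_{l-1}=(\zeta_l/\nu_l)\,(m_l\circ T_l).$$

(b) By Lemma B.1(a), $\alpha_l$ and $\zeta_l$ are log-convex and nonincreasing, and $T_l$ is concave and increasing. A convex nonincreasing function of a concave function is convex. Apply this to $\log U_l$ and $\log Z_l$, by backward induction.

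(c) Write $\mathcal E(F)=-d\log F/d\log p$. Let
$$\psi(h)=1-\frac{h\dot\phi(h)}{\phi(h)}=1-\frac{2h}{\sinh2h}=1-\prod_{k\ge1}\Big(1+\frac{4h^2}{k^2\pi^2}\Big)^{-1}.$$
The product is a Laplace transform in $h^2$, so $\psi$ is tame.

Put $h=\sqrt q\,\xi$. Differentiating $\Lambda(q)=(\mathbb E\,\xi\phi(h))^2/q$ and $V(q)/q$ gives
$$\mathcal E(\Lambda)=\frac{\mathbb E[\xi\phi(h)\psi(h)]}{\mathbb E[\xi\phi(h)]},\qquad \mathcal E(V/q)=\frac{\mathbb E[\phi(h)^2\psi(h)]}{\mathbb E[\phi(h)^2]}\in[0,1].$$
The weight $\xi\phi(h)$ has order 2. By Lemma B.2 and then association,
$$\mathcal E(\Lambda)\le3\,\mathbb E\psi(h)\le3\,\mathcal E(V/q).$$
Since $\Lambda\le V/q$, we have $\kappa\Lambda/\alpha_l\le\kappa(V/q)/\nu_l$. It follows that $\mathcal E(\alpha_l)\le3\,\mathcal E(\nu_l)$, with $\mathcal E(\nu_l)\in[0,1]$.

The chain rule gives
$$\mathcal E(U_{l-1})=\mathcal E(\alpha_l)+(1-\mathcal E(\nu_l))\cdot(\mathcal E(U_l)\circ T_l).$$
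Starting from $\mathcal E(U_L)=1$, induction gives $\mathcal E(U_l)\le3$. Integrating in $\log p$ proves (c). ∎

**Lemma B.4.** *Fix nonzero vectors entering a bias-free layer with widths $N,M$, and let their state be $P,P',K,\bar P$. Mark the outgoing state by a subscript $+$.*

*(a) For a residual block,*
$$\mathbb EK_+^2\ge\alpha(\bar P)^2K^2,\qquad \mathbb E[K_+^2\bar P_+]\le\Big(1+\frac4N\Big)\Big(1+\frac4M\Big)T(\bar P)\,\mathbb EK_+^2 .$$

*(b) For a feedforward layer,*
$$\mathbb EK_+^2\ge\Big(1-\frac1N\Big)\alpha(P)\alpha(P')K^2+\frac{T(P)T(P')}N,\qquad \mathbb E[K_+^2P_+]\le\Big(1+\frac4N\Big)T(P)\,\mathbb EK_+^2 .$$
*The last bound also holds with $P',P'_+$ in place of $P,P_+$.*

*Proof.* The layer is an odd map, so we may assume $K\ge0$.

*Step 1: the hidden units.* Let $(y_i,y_i')=(\phi(h_i),\phi(h_i'))$ be the hidden activations. These pairs are i.i.d. Write one of them as $(y,y')$, with $h=\sqrt q\,\xi$.

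By Lemma B.1(a), $\mathbb E[\dot\phi(h')\mid\xi]$ is a positive mixture of functions $e^{-t\xi^2}$ with $t\ge0$, and it is at most 1. This has two consequences. First, $\mathbb E[y'^2\mid\xi]$ is tame. Second, $\mathbb E[y'\mid\xi]$ is odd, and it is nondecreasing and concave for $\xi>0$.

So the conditional expectations of $y^2$, $yy'$ and $y'^2$ given $\xi$ have order 2, and that of $y^2y'^2$ has order 4. Lemma B.2 gives
$$\mathbb E[Y y^2]\le3\,\mathbb EY\,\mathbb Ey^2\quad\text{for }Y\in\{y^2,yy',y'^2\},\qquad \mathbb E[y^2y'^2\cdot y^2]\le5\,\mathbb E[y^2y'^2]\,\mathbb Ey^2.\tag{8}$$

Let $C=\frac{\sigma_v^2}M\sum_i(y_i,y_i')^\top(y_i,y_i')$. Let $F$ be any nonnegative linear combination of $1,C_{11},C_{12},C_{22},C_{12}^2,C_{11}C_{22}$. We claim that
$$\mathbb E[F\,C_{jj}]\le(1+4/M)\,\mathbb EF\;\mathbb EC_{jj}\qquad(j=1,2).\tag{9}$$
To see this for $j=1$, expand $F$ into monomials and multiply by $\sum_iy_i^2$. Each monomial has nonnegative expectation. By (8), a monomial involving two units gives a factor at most $(M-2)+3+3$. A monomial involving one unit gives at most $(M-1)+5$. Both equal $M+4$, and the constant monomial gives $M$. The case $j=2$ is symmetric.

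For a feedforward layer, $C$ is the outgoing normalized Gram matrix and $M=N$. So (9) gives the upper bounds in (b). The lower bound follows from Lemma B.1(b) and
$$\mathbb EK_+^2=(1-1/N)(\mathbb Eyy')^2+\mathbb E[y^2y'^2]/N .$$

*Step 2: the outer weights.* Let $\Gamma=\begin{pmatrix}P&K\\K&P'\end{pmatrix}$ and $H=\sigma_\pi^2\Gamma+C$. Lemma B.1(b) and log-convexity of $\Lambda$ give
$$\mathbb EK_+=\mathbb EH_{12}\ge\alpha(\bar P)K\ge0.$$
This proves the first bound in (a).

Now condition on the hidden units. The $N$ outgoing coordinate pairs $z_i$ are independent Gaussians with a common covariance $\Sigma$ and means $\bar z_i$. Put $B=\frac1N\sum_i\bar z_i\bar z_i^\top$. Then $(B,\Sigma)=(\Gamma,C)$ for an identity skip, and $(B,\Sigma)=(0,H)$ for a projection. In both cases $B+\Sigma=H$.

With $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, we have $K_+=\frac1{2N}\sum z_i^\top Jz_i$ and $\bar P_+=\frac1{2N}\sum z_i^\top z_i$. Put
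$$v_1=\tfrac12\operatorname{tr}(J\Sigma J\Sigma)=\Sigma_{11}\Sigma_{22}+\Sigma_{12}^2,\qquad v_2=\operatorname{tr}(BJ\Sigma J)=B_{11}\Sigma_{22}+B_{22}\Sigma_{11}+2B_{12}\Sigma_{12}.$$
Expand the identity
$$\log\mathbb Ee^{z^\top\Theta z}=-\tfrac12\log\det(I-2\Theta\Sigma)+\bar z^\top\Theta(I-2\Sigma\Theta)^{-1}\bar z$$
to third order in $\Theta$. This gives the conditional cumulants
$$\begin{aligned}
N\operatorname{Var}K_+&=v_1+v_2,\\
N\operatorname{Cov}(K_+,\bar P_+)&=H_{12}\operatorname{tr}H-B_{12}\operatorname{tr}B,\\
N^2\operatorname{cum}(K_+,K_+,\bar P_+)&=\operatorname{tr}(J\Sigma J\Sigma^2)+\operatorname{tr}(BJ\Sigma^2J)+2\operatorname{tr}(B(J\Sigma)^2).
\end{aligned}$$

Since $\Sigma^2\preceq(\operatorname{tr}\Sigma)\Sigma$, the first two traces in the last line sum to at most $(2v_1+v_2)\operatorname{tr}\Sigma$. By Cayley–Hamilton, $(J\Sigma)^2=2\Sigma_{12}J\Sigma+(\det\Sigma)I$. Also $v_2\ge4B_{12}\Sigma_{12}$, because $B$ and $\Sigma$ are positive semidefinite. Therefore
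$$2\operatorname{tr}(B(J\Sigma)^2)=4B_{12}\Sigma_{12}\operatorname{tr}\Sigma+2v_1\operatorname{tr}B\le v_2\operatorname{tr}\Sigma+2v_1\operatorname{tr}B .$$
So the third cumulant is at most $(2\operatorname{tr}H/N)\operatorname{Var}K_+$.

Let $F=H_{12}^2+(v_1+v_2)/N$, the conditional mean of $K_+^2$. Converting cumulants to moments,
$$\begin{aligned}
\mathbb E[K_+^2\bar P_+\mid C]&=F\,\frac{\operatorname{tr}H}2+2H_{12}\operatorname{Cov}(K_+,\bar P_+)+\operatorname{cum}(K_+,K_+,\bar P_+)\\
&\le\Big(1+\frac4N\Big)F\,\frac{\operatorname{tr}H}2-\frac2NH_{12}B_{12}\operatorname{tr}B .
\end{aligned}$$
The subtracted term has nonnegative expectation, because $B$ is deterministic, $B_{12}\ge0$ and $\mathbb EH_{12}\ge0$. For either skip type, $F$ has the form required in (9). Finally,
$$\tfrac12\,\mathbb E\operatorname{tr}H=\tfrac12\big(T(P)+T(P')\big)\le T(\bar P)$$
by concavity. Taking expectations proves (a). ∎

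**Lemma B.5.** *In a bias-free network with all widths at least 2,*
$$G_l\ge\mathbb E\,m_l(P_l)\prod_{k=l+1}^Lb_k,$$
*where $b_k=(1-\frac1{N_k-1})(1-\frac1{M_k})$ for a residual block and $b_k=1-\frac1{N_k}$ for a feedforward layer.*

*Proof.* Let $u_k$ be the image at layer $k$ of the vector $u$ in Definition 3.2, and let $u_k^\perp$ be its component orthogonal to $x_k$. Put
$$\Phi_k=Z_k(P_k)\,\|u_k^\perp\|^2/N_k .$$
Then $\Phi_l=m_l(P_l)$ and $\mathbb E\Phi_L=G_l$. It suffices to prove $\mathbb E_k\Phi_k\ge b_k\Phi_{k-1}$. Write $x,u,P$ for the incoming quantities and $N,M$ for the widths of layer $k$.

*Step 1: removing the radial component.* Assume $u^\perp\ne0$, since otherwise there is nothing to prove. Let $O$ be the reflection that reverses $u^\perp$; it fixes $x$. An identity block has the same law after conjugation by $O$. The other layers have the same law after precomposition with $O$.

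So replacing $u$ by $Ou$ leaves $\mathbb E_k\Phi_k$ unchanged. For fixed weights, $\Phi_k$ is a nonnegative quadratic form in $u$, and $u^\perp=(u-Ou)/2$. By the parallelogram law, replacing $u$ by $u^\perp$ cannot increase $\mathbb E_k\Phi_k$. We may therefore assume $u\perp x$.

*Step 2: averaging the tangent.* Now $wu$ is independent of $h=wx$. Put $y=\phi(h)$, $\dot y=\dot\phi(h)\odot wu$ and $\ell=\|u\|^2/N_{k-1}$. Let $\dot y^\perp$ be the component of $\dot y$ orthogonal to $y$. Then
$$\mathbb E\big[\|\dot y^\perp\|^2/M\mid h\big]=\sigma_w^2\,\ell\,\Delta,\qquad \Delta:=\frac1M\sum_i\dot\phi(h_i)^2\Big(1-\frac{y_i^2}{\|y\|^2}\Big).\tag{10}$$
For a feedforward layer, $u_k^\perp=\dot y^\perp$.

For a residual block, $u_k=Su+v\dot y$. Condition on $h$, $vy$ and $Sx$, which determine $x_k$. Let $\Pi$ be the projection orthogonal to $x_k$. The cross term in $\|\Pi u_k\|^2$ has mean zero, because $wu$ is symmetric and independent of $h,v,S$.

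The restriction of $v$ to $y^\perp$ is still Gaussian under this conditioning. By (10), $\|\Pi v\dot y\|^2$ has conditional mean at least $(N-1)\kappa\ell\Delta$.

For a projection skip, $\|\Pi Su\|^2$ has conditional mean $(N-1)\sigma_\pi^2\ell$. For an identity skip, the law of $x_k$ given $(h,P_k)$ is invariant under orthogonal maps fixing $x$. Hence $\mathbb E[\|\Pi u\|^2\mid h,P_k]\ge(1-\frac1{N-1})\|u\|^2$. In both cases,
$$\mathbb E\big[\|u_k^\perp\|^2/N\mid h,P_k\big]\ge\Big(1-\frac1{N-1}\Big)\,\ell\,(\sigma_\pi^2+\kappa\Delta).\tag{11}$$

*Step 3: averaging the norm.* Put $\tilde Z=Z_k(\sigma_\pi^2P+\sigma_v^2\|y\|^2/M)$. Convexity of $Z_k$ gives
$$\mathbb E[Z_k(P_k)\mid h]\ge\tilde Z,\qquad \mathbb E\tilde Z\ge Z_k(T_k(P)).$$
Given $h_2,\dots,h_M$, both $\dot\phi(h_1)^2$ and $(1-y_1^2/\|y\|^2)\tilde Z$ are nonincreasing in $|h_1|$. Association and exchangeability give
$$\mathbb E[\Delta\tilde Z]\ \ge\ D(\sigma_w^2P)\,\mathbb E\big[(1-y_1^2/\|y\|^2)\tilde Z\big]=\Big(1-\frac1M\Big)D(\sigma_w^2P)\,\mathbb E\tilde Z .$$
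Combining this with (10) for a feedforward layer, or with (11) for a residual block, we obtain
$$\mathbb E_k\Phi_k\ge b_k\,\ell\,\zeta_k(P)\,Z_k(T_k(P))=b_k\Phi_{k-1}.\qquad∎$$
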